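# Symmetry breaking by random rounding in Allen–Cahn simulations: checkerboards collapse to critical percolation in the sharp-interface limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rounding errors make odd-symmetric Allen–Cahn simulations collapse to wrong states. Existing theory gives the time of collapse under a hypothesis on the errors, and does not say which state is reached. We treat both questions for square and triangular checkerboards on a two-dimensional torus, computed by explicit exponential Runge–Kutta schemes. The interface width $\varepsilon$ tends to zero. The mesh and step are below a large power of $\varepsilon$, the rounding unit is below a large power of the step, and all three obey mild lower bounds. For arbitrary errors we attach one number to each junction of the interface. If none of these numbers is exceptionally small, their signs decide how the interfaces reconnect, and the computed solution converges to the curve shortening flow of the reconnected curves. If each step is evaluated in higher precision and its result is rounded at random, the signs become independent fair coins. This covers the standard probabilistic model of rounding and, for all but a vanishing fraction of initial amplitudes, floating-point stochastic rounding. The limit is then the curvature flow of the loops of critical bond percolation (squares) or critical site percolation (triangles). Its law does not depend on the integrator, the precision or the initial profile. Stripes of a given direction occur with the corresponding percolation wrapping probability. For the X-junction benchmark, the limiting probability of stripes is $3/8$.

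**Keywords:** Allen–Cahn equation; symmetry breaking; stochastic rounding; sharp-interface limit; curve shortening flow; critical percolation

## 1. Introduction

The Allen–Cahn equation

$$\partial_t u=\Delta u+\varepsilon^{-2}g(u),\qquad g(u)=u-u^3, \tag{1}$$

preserves odd symmetry, but simulations of it often do not [1]. Li and Liu [2] traced the failure to rounding and removed it by storing the symmetry classes separately. They also proved a logarithmic law for the breakdown time of an uncorrected computation. That law assumes a simple dominant unstable eigenvalue and a lower bound on the accumulated rounding error in its direction. It ends when the defect becomes visible, so it does not identify the wrong state.

Their two-dimensional experiments show that one eigenvalue cannot explain that state. A checkerboard collapses to diagonal stripes [2, Section 6]. The dominant eigenfunction is positive, so it would reconnect every crossing in favour of the same phase.

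**The mechanism in one formula.** Let $U$ be the checkerboard steady state. Each junction $p$ carries a localized mode $\phi_p\ge0$, and the growth rates of these modes agree up to $O(e^{-c/\varepsilon})$. Shortly before breakdown, the computed solution is

$$u\approx U+e^{\lambda t/\varepsilon^2}\sum_p Z_p\,\phi_p, \tag{2}$$

where $Z_p$ is a weighted sum of the rounding errors. The sign of $Z_p$ decides which phase becomes connected through $p$. Independent fair signs on the junctions are a critical percolation configuration.

**Main contributions.** All results concern the limit $\varepsilon\to0$, for the schemes of Definition 2.1 and in the parameter range (6).

1. **Selection by arbitrary errors.** If no $Z_p$ is exceptionally small, the computation converges to a curvature flow determined by the signs of the $Z_p$ (Theorem 3.2). The convergence continues through the disappearance of domains. The truncation error may be far larger than the rounding error and does not affect the limit.
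2. **A limit law for random rounding.** When the stored solution is rounded at random, under a non-degeneracy condition, the normalized $Z_p$ converge to independent Gaussians (Theorem 4.3). We verify the condition for the standard probabilistic model and, for most initial amplitudes, for stochastic rounding (Proposition 4.2). This gives the breakdown time and the law of the subsequent evolution, with no hypothesis on the accumulated error.
3. **Probabilities of the wrong states.** Under the same assumptions, uniform states and stripes occur with the wrapping probabilities of critical percolation (Corollary 4.4). The computation therefore has no deterministic limit, although its data are deterministic and all its errors vanish.

Mosbach and Turner [3] modelled rounding in an ODE solver as noise. They showed that a trajectory aimed at a planar saddle leaves along either unstable branch with probability $1/2$; compare the exit problem in [4]. Croci and Giles [5] analysed stochastic rounding for the heat equation. Curvature flow from a crossing is not unique, and [6, 7] show that a noise depending only on time, added to the interface law, selects an extremal evolution at random. Hairer, Lê and Rosati [8] derive a random curvature flow from (1) with random initial data. Their limiting interface is smooth and has no crossings. The survival of randomness in a vanishing-noise limit is known as spontaneous stochasticity [9].

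The link between stripes and percolation is due to Barros, Krapivsky and Redner [10]; see also [11]. They argued heuristically, and checked by simulation, that stripe probabilities after a quench are percolation probabilities. We prove such a law for checkerboard data, not for quenches. Resolving the crossings of a checkerboard by coin tosses is also the model of Bogomolny and Schmit [12] for nodal domains. Our tools include saddle solutions [13, 14], multi-well spectral estimates [15], barriers in the style of [16, 17], and an area argument for curve shortening related to [18].

Section 2 describes the schemes and their exact-arithmetic dynamics. Section 3 states the selection theorem, Section 4 treats random rounding, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Setting and exact-arithmetic dynamics

### 2.1. Tilings and symmetric data

Tile the plane by unit squares ($m=2$) or unit equilateral triangles ($m=3$), and give adjacent tiles opposite signs. We call the lines of the tiling *walls* and its vertices *junctions*. Fix a rank-two lattice $\Lambda$ of translations in the group generated by the wall reflections. Let $\mathbb T=\mathbb R^2/\Lambda$, and let $\mathcal V$ be its finite set of junctions. A function is *symmetric* if it is odd across every wall.

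We mostly use *inner units*, with lengths measured in $\varepsilon$ and times in $\varepsilon^2$. With $L=1/\varepsilon$, equation (1) becomes

$$\partial_tu=\Delta u+g(u)\quad\text{on }L\mathbb T. \tag{3}$$

Refine the lattice of junctions to a grid of spacing $h$. We identify grid functions with functions that are constant on Voronoi cells, and write $\Pi$ for the cell average.

A symmetric grid function $s^0$ is *admissible* if, on the positive tiles, $0\le s^0\le1$, and $s^0\ge L^{-4}$ at distance at least $1$ from the walls. After rescaling, the checkerboard data $\tanh(\sin x\sin y/(\sqrt2\varepsilon))$ and $\sin2x\sin2y$ of [2] are admissible for small $\varepsilon$.

### 2.2. Discretizations and rounding errors

The time step is $\tau$, with $1/\tau\in\mathbb N$. Put $t_n=n\tau$ and $\gamma=\sqrt\tau$. An unmarked operator norm stands for both the $L^2$ and the $L^\infty$ operator norm. For a matrix, $\|X\|_{\rm row}=\max_x(\sum_yX(x,y)^2)^{1/2}$.

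Let $E(t)$ be a discrete heat semigroup that preserves symmetric functions and satisfies, for $0<t\le3$,

$$\|E(t)\Pi-e^{t\Delta}\|\le M\min\{1,h/\sqrt t\},\qquad \|E(t)\|_{\rm row}\le Mh/\sqrt t. \tag{4}$$

This holds for the Fourier pseudo-spectral method on the square grid, and for the nearest-neighbour Laplacian on either grid (Appendix A.1).

**Definition 2.1 (schemes).** We consider one-step maps of the form

$$Y_i=E(c_i\tau)u+\tau\sum_{j<i}a_{ij}g(Y_j),\qquad \Phi(u)=E(\tau)u+\tau\sum_i b_i\,g(Y_i). \tag{5}$$

Here $0\le c_i\le1$, and each $a_{ij}$ or $b_i$ equals $\int_0^1E(\theta\tau)\,d\nu(\theta)$ for a fixed finite signed measure $\nu$. The masses of the measures for the $b_i$ sum to one. A fixed stabilization constant $S\geq 0$ is allowed, replacing $E(t)$ by $e^{-St}E(t)$ and $g(u)$ by $g(u)+Su$.

The class includes ETD1, ETDRK2, ETDRK4 and IFRK4. Let $\mathbf u$ bound the rounding error of one step. For a large constant $B$, we assume

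$$e^{-\sqrt L}\le\tau\le L^{-B},\qquad \tau^2\le h\le\tau,\qquad \exp(-\tau^{-1/4})\le\mathbf u\le\tau^B. \tag{6}$$

The exact-arithmetic iterates are $s^n=\Phi^n(s^0)$. The computed iterates satisfy

$$u^0=s^0+r^0,\qquad u^n=\Phi(u^{n-1})+r^n,\qquad \|r^n\|_\infty\le\mathbf u. \tag{7}$$

Subscripts denote integer times, so that $u_k=u^{k/\tau}$ and $s_k=s^{k/\tau}$.

Constants $c,C>0$ may depend on $\mathbb T$ and the scheme, but not on the data or on $L,h,\tau,\mathbf u,B$. We choose $B$ last. Each product $L^C\tau^c$ or $\tau^{-C}\mathbf u^c$ that occurs is then as small as required. Throughout, $L$ is large.

**Lemma 2.2 (finite-time estimates).** *Let $u$ be a grid function with $\|u\|_\infty\le2$. Let $\bar u$ solve (3) with datum $u$, and let $\mathcal U(t,t')$ be the propagator of the linearization about $\bar u$. Put $J_{n,j}=D\Phi^{n-j}(\Phi^ju)$. For $0\le j<n\le2/\tau$:*

*(a) $\|\Phi^nu-\bar u(t_n)\|_\infty\le C\gamma\,t_n^{-1/2}$.*

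*(b) $\|J_{n,j}\Pi-\mathcal U(t_n,t_j)\|\le C\gamma(t_n-t_j)^{-1/2}$ and $\|J_{n,j}\|_{\rm row}\le C\tau(t_n-t_j)^{-1/2}$.*

*(c) If $\|e\|_\infty\le c$, a run started at $u+e$ with errors $r^l$ bounded by $\mathbf u$ equals, at step $n$,*

$$\Phi^nu+J_{n,0}e+\sum_{l=1}^nJ_{n,l}r^l+O\big((\|e\|_\infty+\mathbf u/\tau)^2\big).$$

The time-one flow of (3) maps the $L^\infty$ ball of radius $2$ into the ball of radius $1.1$. Hence $\|u_k\|_\infty$ and $\|s_k\|_\infty$ never exceed $3/2$, and the lemma applies at every integer time. From now on, $\bar u$, $\mathcal U$ and $J_{n,j}$ refer to the datum $s^0$.

### 2.3. The symmetric branch and its junction modes

**Lemma 2.3 (symmetric branch).** *Equation (3) has a unique symmetric steady state $U$ with $0<U<1$ on the positive tiles. It satisfies $1-|U|\le C\operatorname{dist}(\cdot,\text{walls})^{-2}$. For admissible data and all $t,k\ge0$,*

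$$\|\bar u(t)-U\|_\infty\le L^Ce^{-ct},\qquad \|s_k-\bar u(k)\|_\infty\le L^C\gamma.$$

In exact arithmetic, the checkerboard therefore survives forever. Near each junction, $U$ converges up to a rotation to the saddle solution $U_*$ on $\mathbb R^2$, which has $2m$ alternating sectors. Put $A=\Delta+g'(U)$ and $A_*=\Delta+g'(U_*)$.

**Lemma 2.4 (one dominant mode per junction).** *The top of the spectrum of $A_*$ is a simple isolated eigenvalue $\lambda\in(0,1)$, with normalized eigenfunction $\phi_*>0$. There are $\lambda'\in(0,\lambda)$, numbers $\lambda_L\to\lambda$, and functions $\phi_p\ge0$ for $p\in\mathcal V$, with the following properties.*

*(a) $\phi_p$ is supported in $B(p,L/4)$, $\|\phi_p\|_2=1$ and $\|\phi_p\|_\infty\le C$. Near $p$, it converges locally uniformly to $\phi_*$.*

*(b) $\|(A-\lambda_L)\phi_p\|_\infty\le e^{-cL}$.*

*(c) Exactly $|\mathcal V|$ eigenvalues of $A$ are at least $\lambda'$, and they lie within $e^{-cL}$ of $\lambda_L$. Their spectral projection is within $e^{-cL}$, on $L^2$, of the orthogonal projection $P$ onto the span of the $\phi_p$.*

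We write $\mu=e^{\lambda_L}$. The three lemmas are proved in Appendix A.

## 3. How symmetry is lost: selection at each junction

### 3.1. Resolutions and their curvature flows

This subsection uses the original units. Fix $\sigma\in\{\pm1\}^{\mathcal V}$. Triangulate $\mathbb T$ by triangles whose vertices are a junction and the centres of two adjacent tiles meeting there. Let $F$ be the piecewise affine function equal to $\sigma_p$ at $p$ and to the sign of each tile at its centre.

The graph $G^\pm=\{F=\pm1\}$ joins each junction of sign $\pm$ to the centres of the neighbouring tiles of that sign. Every triangle has vertices of both signs. So $\{F=0\}$ is a union of disjoint simple loops, and $\{|F|<1\}$ is a union of annuli, one around each loop.

If some loop is non-contractible, all non-contractible loops have the same primitive homology class $\pm\omega$. We then say that $\sigma$ has *stripe type $\omega$*. Otherwise one region remains outside the discs bounded by the loops, and $\sigma$ has *type $+$* or *type $-$* according to the sign of that region. Equivalently, the cycles of $G^+$ span a homology subgroup of rank $1$, $2$ or $0$, respectively.

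Let $G_\eta^\pm$ be the union of $G^\pm$ and the points of the $\pm$ tiles at distance at least $\eta$ from the walls. An *$\eta$-resolution* is a smooth open set $D\supset G^+_\eta$ whose closure misses $G^-_\eta$.

Write $D_t$ for the evolution of $D$ by curve shortening. By Grayson's theorem [19], each boundary loop either shrinks to a point in finite time, and is then erased, or exists forever with curvature tending to zero. Disjoint loops remain disjoint.

**Lemma 3.1 (the flow of a resolution).** *There is a continuous curve $\chi^\sigma:[0,\infty)\to L^1(\mathbb T;\{\pm1\})$ such that every $\eta$-resolution satisfies*

$$\sup_{t\ge0}\|2\cdot\mathbf 1_{D_t}-1-\chi^\sigma(t)\|_{L^1}\le C\eta .$$

*The function $\chi^\sigma(0)$ is the checkerboard. If $\sigma$ has type $\pm$, then $\chi^\sigma(t)\equiv\pm1$ for $t\ge|\mathbb T|/2\pi$. If $\sigma$ has stripe type $\omega$, then $\chi^\sigma(t)$ converges as $t\to\infty$ to a non-constant pattern of straight stripes of direction $\omega$.*

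*Proof.* Let $D^\pm$ be thin smooth regular neighbourhoods of $G^\pm_\eta$. They are isotopic to $\{\pm F>1/2\}$. The set between them is thus a union of annuli of total area $O(\eta)$.

By Gauss–Bonnet, an annulus keeps its area under the flow. Once its inner loop vanishes, it is a disc and loses area. Hence

$$|\mathbb T\setminus(D_t^+\cup D_t^-)|\le C\eta\quad\text{for all }t.$$

Any two $\eta$-resolutions lie between $D^+$ and $\mathbb T\setminus D^-$ if these neighbourhoods are thin enough, and the flow preserves the inclusions. An $\eta'$-resolution with $\eta'<\eta$ is also an $\eta$-resolution. The flows therefore form a Cauchy family, uniformly in $t$, and $\chi^\sigma$ is their limit.

A contractible loop loses enclosed area at rate $2\pi$. A non-contractible loop eventually becomes a graph over a closed geodesic. It then converges to a straight line, because the graph equation conserves the mean. The area between consecutive non-contractible loops is conserved, and is at least half the area of a tile for small $\eta$. These facts pass to the uniform limit. ∎

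### 3.2. Seeds and the selection theorem

Put $T_1=\lceil24(\lambda-\lambda')^{-1}\log(1/\tau)\rceil$ and $N=T_1/\tau$. The *seed* at $p$ is

$$Z_p=\mu^{-T_1}\Big\langle\sum_{n=0}^NJ_{N,n}r^n,\ \phi_p\Big\rangle . \tag{8}$$

It is a local version of the discounted seed of [2]. We write $|Z|$ for the Euclidean norm of $(Z_p)$.

**Theorem 3.2 (selection by arbitrary errors).** *For each $a\ge1$ there are $B,C,c$ with the following property. Fix $\sigma$. Consider a sequence of computations (7) with $L\to\infty$, with admissible data and parameters satisfying (6). Suppose that*

$$\sigma_pZ_p\ge\max\{L^{-a}|Z|,\ \tau^3\mathbf u\}\qquad\text{for all }p\in\mathcal V, \tag{9}$$

*and put $T=\lambda_L^{-1}\log(1/|Z|)$. Then:*

*(i) For large $L$, $\|u_k-s_k\|_\infty\le1/L$ when $k\le T-C\log L$. For $T+C\log L\le k\le T+cL^2$, every junction satisfies $\sigma_pu_k(p)\ge0.9$.*

*(ii) For every compact interval $I\subset(0,\infty)$,*

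$$\sup_{t\in I}\big\|u_{\lfloor T+L^2t\rfloor}(L\,\cdot)-\chi^\sigma(t)\big\|_{L^1(\mathbb T)}\longrightarrow0 .$$

*(iii) If $\sigma$ has type $\pm$, then $\sup_{k\ge T+L^2|\mathbb T|}\|u_k\mp1\|_\infty\to0$.*

The proof is in Appendix B. Since $s_k(p)=0$, part (i) locates the loss of symmetry within $O(\log L)$ inner time units. The errors may be deterministic and may arise inside an FFT.

**Remark 3.3 (why one eigenvalue is not enough).** The top eigenvalue of $A$ is simple. By Lemma 2.4, however, it needs a time of at least $e^{cL}$ to separate from the other junction eigenvalues. Breakdown takes a time of order $\log(1/\mathbf u)$. A description by a single mode therefore requires exponentially many digits in $1/\varepsilon$.

## 4. Random rounding and critical percolation

### 4.1. Rounding models

**Definition 4.1 (random rounding).** In (7), let $r^n=\tilde r^n+\xi^n$.

- The evaluation error $\tilde r^n$ is an arbitrary function of the past, with $\|\tilde r^n\|_\infty\le\mathbf u^{3/2}$.
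- Write $\hat u^n=u^n-\xi^n$ for the value before rounding. Given the past, the entries $\xi^n(x)$ are independent, centred and bounded by $\mathbf u/2$.
- Their variances are $\varrho(\hat u^n(x))$, where $\varrho\le\mathbf u^2$ has Lipschitz constant at most $\mathbf u$.

The rounding is *non-degenerate* if, for every junction $p$,

$$\tau\sum_{1/2\le t_n\le1}\int_{B(p,10)}\varrho(s^n)\,dx\ \ge\ L^{-14}\mathbf u^2 . \tag{10}$$

There are two main examples. In both, $\mathbf u$ is a fixed multiple of the unit roundoff $\mathbf u_0$, and only a bounded range of values occurs.

In the *standard probabilistic model*, $v$ is stored as $v(1+\mathbf u_0\delta)$. The variables $\delta$ are independent, with a fixed bounded, centred, non-trivial law.

In *stochastic rounding*, $v$ is replaced by one of its floating-point neighbours $v_-\le v\le v_+$, with probabilities chosen so that the mean is $v$. Here $\varrho(v)=(v-v_-)(v_+-v)$.

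**Proposition 4.2 (non-degeneracy).** *The standard probabilistic model is non-degenerate for all admissible data. If $s^0$ and $s^0/2$ are admissible, stochastic rounding is non-degenerate for the datum $\alpha s^0$, for all $\alpha\in[1/2,1]$ outside a set of measure $O(\varepsilon)$.*

*Proof.* Choose a unit disc in $B(p,10)$ that lies in a positive tile, at distance at least $2$ from the walls. On the tile, $\bar u$ and $\partial_\alpha\bar u$ are nonnegative solutions of linear Dirichlet problems with bounded potentials. Both are therefore at least $cL^{-4}$ on the disc for $1/2\le t\le1$. By Lemma 2.2, the same holds for $s^n$ and $\partial_\alpha s^n$. In the standard model this gives $\varrho(s^n)\ge cL^{-8}\mathbf u^2$.

For stochastic rounding, the spacing of machine numbers near $s^n(x)$ is at least $cL^{-4}\mathbf u$. The values within $L^{-5}$ spacings of a machine number have measure $O(L^{-5})$. For each $(n,x)$, they correspond to a set of $\alpha$ of measure $O(1/L)$. Outside that set, $\varrho(s^n(x))\ge cL^{-13}\mathbf u^2$. By Markov's inequality, this bound holds for at least half of the pairs $(n,x)$, except on a set of $\alpha$ of measure $O(1/L)$. ∎

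### 4.2. The limit law

**Theorem 4.3 (critical percolation law).** *There is a constant $B$ with the following property. Let $L\to\infty$ under (6), with admissible data and non-degenerate random rounding. Put*

$$T_*=\frac1{\lambda_L}\log\frac{\sqrt\tau}{h\,\mathbf u},\qquad \sigma^L_p=\operatorname{sign}Z_p .$$

*(i) There are deterministic numbers $\Gamma_{pp}$, within a factor $L^C$ of $h^2\mathbf u^2/\tau$, such that the variables $Z_p/\sqrt{\Gamma_{pp}}$ converge jointly to independent standard Gaussians. In particular, $\sigma^L$ converges to the uniform law on $\{\pm1\}^{\mathcal V}$.*

*(ii) With $T=T_*$ and $\sigma=\sigma^L$, conclusion (i) of Theorem 3.2 holds with probability tending to one. Conclusions (ii) and (iii) hold in probability.*

*Consequently, $u_{\lfloor T_*+L^2t\rfloor}(L\,\cdot)$ converges in law to $\chi^\sigma(t)$ with $\sigma$ uniform, locally uniformly in $t>0$ with values in $L^1(\mathbb T)$.*

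The proof is in Appendix C.

Uniform signs are exactly critical percolation. For $m=2$, the centres of the positive tiles form a square lattice, and each junction is one of its bonds. Thus $G^+$ is bond percolation with parameter $1/2$, and $G^-$ is its dual.

For $m=3$, two junctions are neighbours precisely when they belong to a common positive triangle. Apart from isolated tiles, the clusters of $G^+$ are then those of site percolation on the triangular lattice with parameter $1/2$.

### 4.3. The wrong states and the X-junction benchmark

The *outcome* of a computation is the limit of $\chi^{\sigma^L}(t)$ as $t\to\infty$. By Theorem 4.3, it describes the computed solution when first $\varepsilon\to0$ and then $t\to\infty$.

**Corollary 4.4 (probabilities of the outcomes).** *Assume the hypotheses of Theorem 4.3.*

*(a) The probabilities of the outcomes $+1$, $-1$ and stripes of direction $\omega$ converge. Their limits are the probabilities that critical percolation on $\mathbb T$ wraps in two independent directions, in none, and only in direction $\omega$.*

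*(b) For the X-junction of [2], where $m=2$ and $\Lambda=2\mathbb Z^2$, the limits are as follows.*

| Outcome | $+1$ | $-1$ | Horizontal stripes | Vertical stripes | Each diagonal direction |
|---|---|---|---|---|---|
| Probability | $5/16$ | $5/16$ | $1/8$ | $1/8$ | $1/16$ |

*(c) For $\Lambda=k\Lambda_0$, the limiting probability of stripes stays bounded away from $0$ and $1$ as $k\to\infty$.*

*Proof.* Part (a) follows from Theorem 4.3 and Lemma 3.1.

In (b), two positive tiles are joined by four bonds, with displacements $(\pm1,\pm1)$. The five configurations with at most one open bond have no cycle. The five with at least three open bonds have two independent cycles. Of the six configurations with two open bonds, two wrap horizontally, two vertically, and one along each diagonal.

For (c), the Russo–Seymour–Welsh and Harris inequalities [20] give a circuit of prescribed sign in any fixed non-contractible band, with probability bounded below. Circuits of opposite signs in disjoint parallel bands force stripes. Positive circuits in two independent directions force type $+$. ∎

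**Remark 4.5 (many junctions).** For triangles, let $k\to\infty$ after $\varepsilon\to0$. Smirnov's theorem [21] then applies. The probability that the positive junctions cross a given conformal rectangle in the torus converges to Cardy's formula.

## 5. Conclusions

In the range (6), rounding affects the limit of a checkerboard computation through one sign at each junction, provided that (9) holds. For non-degenerate random rounding, (9) holds with probability tending to one, and the signs are asymptotically independent and fair. More digits delay the collapse but leave its limiting law unchanged.

The results are asymptotic, and the exponent $B$ is not optimized. They give no error bound for a particular double-precision run. For round-to-nearest arithmetic, or for working-precision errors inside an FFT, Theorem 3.2 applies whenever (9) holds, but we do not determine the law of the signs. Stripes are controlled on every fixed macroscopic time interval after breakdown, not on the much longer scale of metastable motion.

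## Appendix A. Proofs of Lemmas 2.2–2.4

### A.1. Finite-time estimates

*Verification of (4).* In each example the symbol of $E(t)$ is at most $e^{-ct|\xi|^2}$, so Parseval's identity gives the row bound. For the other bound, Schur's test reduces the problem to comparing kernels in $\ell^1$.

For $t\ge h^2$, convolution with the sampled Gaussian is within $Ch/\sqrt t$ of $e^{t\Delta}$. A nearest-neighbour kernel is a random-walk distribution. It is within $Ch/\sqrt t$ of the sampled Gaussian in $\ell^1$ by the local limit theorem.

The pseudo-spectral kernel is a product of one-dimensional kernels with multiplier $e^{-t\theta^2/h^2}$ on $[-\pi,\pi]$. This periodic function is bounded in $H^1$ for $t\le h^2$. For $t\ge h^2$, it is within $Ce^{-t/h^2}$ in $H^1$ of the multiplier of the sampled Gaussian. The $H^1$ norm controls the $\ell^1$ norm of the Fourier coefficients.

*Proof of Lemma 2.2.* Stabilization only replaces $\Delta$ by $\Delta-S$ and $g$ by $g+Su$ below, so take $S=0$. Modify $g$ outside $[-R,R]$, with $R=2M+8$, so that $g,g',g''$ are bounded. By (4) and $h\le\tau$,

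$$\|E(t)\Pi-e^{t'\Delta}\|\le C\gamma(t'+\tau)^{-1/2}\qquad\text{if }|t-t'|\le2\tau. \tag{A.1}$$

Duhamel's formula gives the same bound for $\|\bar u(t)-\bar u(t')\|_\infty$ and for $\|\mathcal U(t_j+t,t_j)-\mathcal U(t_j+t',t_j)\|$. The stages starting from $\Phi^nu$ satisfy

$$Y_i^n=E(t_n+c_i\tau)u+\tau\sum_{l<n}\sum_kE(t_{n-1-l}+c_i\tau)\,b_k\,g(Y_k^l)+\tau\sum_{k<i}a_{ik}g(Y_k^n). \tag{A.2}$$

Subtract Duhamel's formula for $\bar u(t_n)$, and put $\epsilon_n=\max_i\|Y_i^n-\bar u(t_n)\|_\infty$. Since the $b_k$ have total mass one, (A.1) gives

$$\epsilon_n\le C\gamma\,t_{n+1}^{-1/2}+C\tau\sum_{l<n}\epsilon_l .$$

Gronwall's inequality yields $\epsilon_n\le C\gamma t_{n+1}^{-1/2}$, and (a) follows in the same way.

Only the first term of (A.2) contributes more than $O(\gamma)$ to $\epsilon_n$, and it contributes at most $2(M+2)$. The stages thus remain in $[-R+1,R-1]$, where $g$ is unmodified.

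Now differentiate (A.2), started at step $j$, and compare with Duhamel's formula for $\mathcal U$. The only new error comes from $g'(Y_k^l)-g'(\bar u(t_l))$, and it is at most $C\tau\sum_l\epsilon_l\le C\gamma$. This proves the first bound in (b).

For the second, use $\|XY\|_{\rm row}\le\|X\|_{\infty\to\infty}\|Y\|_{\rm row}$ in the differentiated formula. Gronwall's inequality gives $\|J_{n,j}\|_{\rm row}\le Ch(t_n-t_j)^{-1/2}+C\tau$.

Finally, (A.2) shows that a perturbed run and its stages stay within $C(\|e\|_\infty+\mathbf u/\tau)$ of the unperturbed ones. They therefore also remain in $[-R,R]$. Since $D^2\Phi=O(\tau)$, Taylor expansion gives (c). ∎

### A.2. Proof of Lemma 2.3

Let $\Omega$ be a positive tile, a sector of angle $\pi/m$, or a half-plane. Write $\delta(x)=\operatorname{dist}(x,\partial\Omega)$. Let $\varphi_R$ be the first Dirichlet eigenfunction of a disc of radius $R$, with maximum $1$. Its eigenvalue is below $6/R^2$.

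**Lower bounds.** The function $\alpha\varphi_R$ is a stationary subsolution if $\alpha^2\le1-6/R^2$. Together with the supersolution $1$, this gives existence of $U$. Increasing $\alpha$ from zero shows that every positive steady state satisfies $U^2\ge1-6/\delta^2$.

Also, $\alpha(t)\varphi_4$ is a subsolution if $\alpha'\le\alpha/4$ and $\alpha\le1/2$. For admissible data, after time $C\log L$, it follows that $\bar u\ge\varphi_4/2$ on every disc of radius $4$ centred where $\delta\ge5$.

The function $\bar u$ is a nonnegative supersolution of the heat equation in $\Omega$. One time unit later, therefore, $\bar u\ge c_0>0$ on $\{\delta\ge1/4\}$. Positive steady states satisfy the same bound.

**Coercivity.** Let $v\ge0$ satisfy $v\ge c_0$ on $\{\delta\ge1/4\}$. For $w\in H^1_0(\Omega)$, put

$$Q_v(w)=\int|\nabla w|^2-(1-U^2)w^2+v(v+U)w^2 .$$

The first two terms have a nonnegative sum, because $U>0$ solves $\Delta U+(1-U^2)U=0$. Thus

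$$Q_v(w)\ge c_0^2\int_{\delta\ge1/4}w^2,\qquad Q_v(w)\ge\|\nabla w\|_2^2-\|w\|_2^2 .$$

Hardy's inequality in a convex domain, $\int w^2/\delta^2\le4\int|\nabla w|^2$, gives $\int_{\delta<1/4}w^2\le\frac14\|\nabla w\|_2^2$. Combining these three bounds,

$$Q_v(w)\ge c\|w\|_2^2 . \tag{A.3}$$

**Uniqueness and convergence.** Let $v$ be another positive steady state bounded by $1$. Put $w=v-U$ and $\zeta=e^{-\alpha|x|}$. Then $Q_v(\zeta w)=\alpha^2\|\zeta w\|_2^2$, so $w=0$ by (A.3) with $\alpha$ small. This proves uniqueness in all three domains, and hence the convergence $U\to U_*$ at the junctions.

For $w=\bar u-U$ we have $\frac{d}{dt}\|w\|_2^2=-2Q_{\bar u}(w)$. Inequality (A.3) and parabolic smoothing give $\|\bar u(t)-U\|_\infty\le L^Ce^{-ct}$.

**The discrete trajectory.** Taking $v=U$ in (A.3) gives $A\le-c$ on symmetric functions. On such functions, therefore, $\|e^{kA}\|_{\infty\to\infty}\le CLe^{-ck}$.

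The difference $y_k=s_k-\bar u(k)$ is symmetric, and $\|y_{k+1}\|_\infty\le e\|y_k\|_\infty+C\gamma$. It is thus at most $L^C\gamma$ up to a time $C\log L$ after which $\|\bar u-U\|_\infty\le L^{-2}$. From then on, as long as $\|y_k\|_\infty\le L^{-2}$,

$$y_{k+1}=e^Ay_k+O(L^{-2}\|y_k\|_\infty+\gamma).$$

Variation of constants closes this bootstrap and gives $\|y_k\|_\infty\le L^C\gamma$ for all $k$. ∎

### A.3. Proof of Lemma 2.4

A steady state is *stable* if its linearized operator is nonpositive. We use the theorem that every bounded stable solution of $\Delta v+g(v)=0$ in $\mathbb R^2$ depends on only one variable [22, 23]. Put $q(z)=\tanh(z/\sqrt2)$.

**Stability away from junctions.** For each $\delta>0$ there is an $R$ such that, for large $L$,

$$\langle Aw,w\rangle\le\delta\|w\|_2^2\quad\text{if }w=0\text{ within distance }R\text{ of the junctions}. \tag{A.4}$$

Indeed, a partition of unity $\sum\zeta_i^2=1$ at scale $R_0$ reduces the claim to discs of radius $R_0$, with error $O(R_0^{-2})$. Along any sequence of such discs receding from the junctions, $U$ subconverges to $\pm1$ or to a translate of $q(x\cdot e)$. This follows from the lower bound and the half-plane uniqueness in A.2. All these limits are stable, the last because $q'>0$.

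**The limiting operator.** Passing to the limit in (A.4) and using Persson's characterization, the essential spectrum of $A_*$ lies in $(-\infty,0]$. The function $U_*$ is not one-dimensional, so it is unstable. The top of the spectrum is therefore an isolated eigenvalue $\lambda\in(0,1)$. It is simple, with a positive eigenfunction. Choose $\lambda'\in(0,\lambda)$ above the rest of the spectrum.

**Localization.** Let $Aw=\kappa w$ with $\kappa\ge\lambda'$ and $\|w\|_2=1$, either on the torus or on $B(p,L/4)$ with Dirichlet conditions. For Lipschitz $\zeta$,

$$\langle A\zeta w,\zeta w\rangle=\kappa\|\zeta w\|_2^2-\int|\nabla\zeta|^2w^2 .$$

Take $\zeta=e^{\alpha\operatorname{dist}(x,\mathcal V)}$, cut off near the junctions, with $\alpha$ small. Then (A.4) gives $\|e^{\alpha\operatorname{dist}(\cdot,\mathcal V)}w\|_2\le C$. Along subsequences, $w$ therefore converges near each junction to a multiple of $\phi_*$, with no loss of $L^2$ mass. In particular, $A$ has at most $|\mathcal V|$ eigenvalues in $[\lambda',\infty)$.

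Let $\lambda_L$ be the principal Dirichlet eigenvalue on $B(p,L/4)$. It is independent of $p$, since uniqueness makes $U^2$ invariant under translations between junctions. Test functions give $\liminf\lambda_L\ge\lambda$. Localization then shows that the eigenpair converges to $(\lambda,\phi_*)$.

Cut off the eigenfunction between radii $L/6$ and $L/5$, and normalize it to obtain $\phi_p$. Exponential decay and interior elliptic estimates give (a) and (b).

The $\phi_p$ are $|\mathcal V|$ orthonormal approximate eigenfunctions, and $\lambda_L-\lambda'\ge c$. The spectral theorem and the dimension bound give (c), after decreasing $c$. ∎

## Appendix B. Proof of Theorem 3.2

Constants here may also depend on $a$. Put $b=a+7$ and $e_k=u_k-s_k$. Iterating Lemma 2.2(c) gives $\|e_k\|_\infty\le C^{k+1}\mathbf u/\tau$ for $k\le T_1$, and

$$u^n-s^n=\sum_{j\le n}J_{n,j}r^j+O(\tau^{-C}\mathbf u^2)\qquad(n\le N). \tag{B.1}$$

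Let $T_2$ be the largest integer with $\mu^{T_2}|Z|\le L^{-b}$. Since $\tau^3\mathbf u\le|Z|\le\tau^{-C}\mathbf u$, we have $T_1\le T_2\le C\tau^{-1/4}$. Also $T_2=T-O(\log L)$.

### B.1. The linear stage

We prove that $\|e_k\|_\infty\le CL^{-b}$ for $k\le T_2$, and that

$$u_{T_2}=U+\sum_pa_p\phi_p+O(L^{1-2b})\ \text{ in }L^\infty,\qquad cL^{-a-b}\le\sigma_pa_p\le L^{-b}, \tag{B.2}$$

where $a_p=\mu^{T_2}Z_p$.

Lemmas 2.2 and 2.3 give, in $L^\infty$,

$$e_{k+1}=e^Ae_k+O\big((L^C\gamma+L^Ce^{-ck}+\|e_k\|_\infty)\|e_k\|_\infty+\mathbf u/\tau\big).$$

Put

$$x_k=\|Pe_k\|_2,\qquad y_k=\|(1-P)e_k\|_2+\kappa_0\|(1-P)e_k\|_\infty .$$

Let $\nu=e^{(3\lambda'+\lambda)/4}$ and $\nu_1=e^{(\lambda'+\lambda)/2}$. We use Lemma 2.4, the bounds $\|e^A\|_{2\to\infty}\le C$ and $\|w\|_2\le CL\|w\|_\infty$, and the fact that $e^{-cL}\le\gamma$. For a small fixed $\kappa_0$, they give

$$\begin{aligned}\|Pe_{k+1}-\mu Pe_k\|_2&\le\delta_k(x_k+y_k)+CL\mathbf u/\tau,\\ y_{k+1}&\le\nu y_k+\delta_k(x_k+y_k)+CL\mathbf u/\tau,\end{aligned} \tag{B.3}$$

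where $\delta_k=L^C\gamma+L^Ce^{-ck}+CL\|e_k\|_\infty$.

Choose $T_0=O(\log L)$ so that $L^Ce^{-cT_0}\le L^{-b}$. For large $B$, $T_0\le T_1$. While $k\ge T_0$ and $\|e_k\|_\infty\le CL^{-b}$, we have $\delta_k\le\delta:=CL^{1-b}$. This includes all $T_0\le k\le T_1$.

Take $\kappa=C\delta$ so large that $\kappa(\mu-\nu-2\delta)\ge2\delta$. Then (B.3) implies

$$y_{k+1}-\kappa x_{k+1}\le(\nu+2\delta)(y_k-\kappa x_k)+CL\mathbf u/\tau .$$

Since $y_{T_0}\le L^C\mathbf u/\tau$, we obtain $y_k\le\kappa x_k+L^C\nu_1^k\mathbf u/\tau$. The choice of $T_1$ gives $(\nu_1/\mu)^{T_1}\le\tau^6$. By (9), therefore,

$$y_k\le\kappa x_k+\tau\mu^k|Z|\qquad(k\ge T_1). \tag{B.4}$$

By (B.1), $\mu^{-T_1}Pe_{T_1}$ is within $\tau|Z|$ of $\sum_pZ_p\phi_p$. Suppose inductively that $x_j\le2\mu^j|Z|$ for $T_1\le j\le k<T_2$. Then (B.4) gives $\|e_j\|_\infty\le C\mu^j|Z|\le CL^{-b}$, and

$$\sum_{j=T_1}^k\delta_j\le L^C\gamma T_2+L^Ce^{-cT_1}+CL\mu^{T_2}|Z|\le CL^{1-b}.$$

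Summing the first inequality of (B.3) yields

$$\Big\|\mu^{-k-1}Pe_{k+1}-\sum_pZ_p\phi_p\Big\|_2\le CL^{1-b}|Z| .$$

This closes the induction. Together with (B.4) and $\|s_{T_2}-U\|_\infty\le L^{-2b}$, it proves (B.2) and the first assertion of (i).

### B.2. Opening a junction

Restart the clock at $T_2$, and put $f_0=L^{-2b}$. Let $v^\pm$ solve

$$\partial_tv^\pm=\Delta v^\pm+g(v^\pm)\pm f_0,\qquad v^\pm(0)=u_{T_2}.$$

Over one time unit, the forcing moves a solution up or down by at least $cf_0$ everywhere. The computation differs from the unforced flow by at most $C(\gamma+\mathbf u/\tau)$, which is much smaller. Comparison gives

$$v^-(k)\le u_{T_2+k}\le v^+(k)\qquad\text{for all }k\ge0. \tag{B.5}$$

We prove lower bounds for $v^-$. The upper bounds for $v^+$ follow by exchanging signs.

**Claim.** *Let $\sigma_p=+1$, and fix $R$. At some time $t_p=O(\log L)$,*

$$v^-(t_p)\ge0.95\ \text{ on }B(p,R),\qquad v^-(t_p)\ge U-o(1)\ \text{ on }B(p,L/3). \tag{B.6}$$

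*Proof.* Put $\Psi=4(\lambda_L+1/L-A)^{-1}1$. By Lemma 2.4(c), this resolvent preserves positivity and has $L^2$ norm at most $2L$. Elliptic estimates and comparison with the constant $1$ give

$$1\le\Psi\le CL^2,\qquad A\Psi\le(\lambda_L+1/L)\Psi .$$

Define $w=\alpha(t)\phi_p-\theta(t)\Psi$, where

$$\alpha'=\lambda_L\alpha-4\|\phi_p\|_\infty\alpha^2,\quad\alpha(0)=a_p,\qquad \theta(t)=L^{2-2b}e^{(\lambda_L+2/L)t}.$$

The function $\alpha$ reaches a small fixed value $\alpha_*$ at time $t'=\lambda_L^{-1}\log(1/a_p)+O(1)$. Until then, $\theta\Psi\le CL^{4+a-b}=CL^{-3}$.

For $|w|\le1$, we have $g(U+w)\ge g(U)+g'(U)w-4w^2$. Also $w^2\le\alpha^2\phi_p^2+\theta^2\Psi^2$. Hence

$$\partial_tw-Aw+4w^2+f_0\le e^{-cL}+f_0-\theta\Psi\,(1/L-4\theta\Psi)\le0 .$$

So $U+w$ is a subsolution. By (B.2), it lies below the solution with initial value $v^-(0)-\sum_{p'\ne p}a_{p'}\phi_{p'}$.

That solution differs from $v^-$ by at most $e^te^{t\Delta}\sum_{p'\ne p}|a_{p'}|\phi_{p'}$. On $B(p,L/2)$ this is $o(1)$ for $t=O(\log L)$, because the other supports are at distance at least $L/4$. Thus

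$$v^-(t')\ge U+\alpha_*\phi_p-o(1)\quad\text{on }B(p,L/2). \tag{B.7}$$

Now let $V$ solve (3) in $\mathbb R^2$ with $V(0)=U_*+\alpha_*\phi_*$. For small $\alpha_*$, this datum is a strict stationary subsolution. So $V$ increases, locally uniformly, to a steady state $V_\infty$ with $U_*<V_\infty\le1$.

This state is stable. Otherwise its linearization would have a positive Dirichlet eigenvalue on some disc. The positive function $V_\infty-V(t)$ would then grow exponentially there for large $t$, instead of tending to zero.

Hence $V_\infty$ depends on one variable. Every half-plane contains a ray along which $U_*\to1$, so $V_\infty$ tends to $1$ at both ends. The first integral $(V_\infty')^2=(1-V_\infty^2)^2/2$ forces $V_\infty\equiv1$.

Choose a fixed $t''$ with $V(t'')>0.95$ on $\overline{B(0,R)}$. By (B.7), comparison and local continuous dependence, (B.6) holds at $t_p=t'+t''$. ∎

### B.3. A barrier valid at all scales

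Put $\beta(t)=\frac1{20}(1+t/4)^{-2}+4f_0$. Then $\beta\le1/10$ and $|\beta'|\le\beta/2$. The functions $\pm1-\beta$ are subsolutions for $v^-$. In particular, $v^-\ge-1-\beta(t)$ at all times.

**Lemma B.1.** *There is an absolute constant $\rho_0$ with the following property. Let $0\le t\le CL^2$, with time measured from any starting point. Suppose that $\rho(t)\ge\rho_0\log(2+t)$ and $|\rho'|\le1$. Let $d(x,t)$ be Lipschitz. On $\{|d|<\rho\}$, assume that $d$ is $C^{1,1}$ in $x$, with*

$$|\nabla d|=1,\qquad \partial_td\le\Delta d\quad\text{a.e.}$$

*Work on the torus or on a disc. If $v^-\ge1-\beta$ at those points of the parabolic boundary where $d>-\rho$, then $v^-\ge1-\beta$ wherever $d\ge\rho$.*

*Proof.* Choose an even cutoff $\zeta$, nonincreasing in $|z|$, equal to $1$ on $[-\frac14,\frac14]$ and supported in $[-\frac12,\frac12]$. Put

$$q_\rho(z)=\zeta(z/\rho)q(z)+(1-\zeta(z/\rho))\operatorname{sign}z .$$

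Then $q_\rho'\ge0$. For large $\rho_0$, we have $\rho\ge10$ and

$$|q_\rho''+g(q_\rho)|+|\partial_\rho q_\rho|\le Ce^{-\rho/4}\le\beta/4 .$$

Let $\ell(t)=20\int_0^t\beta$, so that $\ell\le5$, and put $\underline v=q_\rho(d-\ell)-\beta$. This function is spatially constant near every point with $|d|>\rho$. For some $z\in[q_\rho-\beta,q_\rho]$, direct calculation gives

$$\partial_t\underline v-\Delta\underline v-g(\underline v)+f_0\le-20\beta q_\rho'+(2-3z^2)\beta .$$

If $|q_\rho|\ge0.92$, then $3z^2\ge2$. Otherwise $q_\rho=q$ and $q_\rho'=(1-q^2)/\sqrt2\ge1/10$. In both cases the right side is nonpositive.

Finally, $\underline v=-1-\beta$ where $d\le-\rho$, and $\underline v=1-\beta$ where $d\ge\rho$. The comparison principle proves the lemma. ∎

### B.4. From the junction scale to the tile scale

**Tile interiors.** Fix $\eta>0$. Let $x_0$ lie in a positive tile, at distance at least $\eta L$ from the walls. Apply Lemma B.1 with

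$$r_0=\eta L/2,\qquad d=\sqrt{r_0^2-4t}-|x-x_0|,\qquad \rho=r_0/4 .$$

The differential inequality holds for $t\le r_0^2/8$. The initial condition follows from (B.2) and Lemma 2.3. Thus

$$v^-(x_0,t)\ge1-\beta(t)\qquad\text{for }t\le\eta^2L^2/32. \tag{B.8}$$

**Necks.** Place a junction with $\sigma_p=+1$ at the origin. Let $e_1,\dots,e_m$ be the unit bisectors of the negative sectors. Let $\Sigma_j$ be the wider sector with axis $e_j$ and half-angle $\vartheta=3\pi/(4m)$. Define

$$r(t)=\sqrt{r_0^2+t/2},\qquad d_j=\operatorname{dist}\Big(x,\ \Sigma_j+\frac{r}{\sin\vartheta}e_j\Big)-r,\qquad d=\min_jd_j ,$$

where $r_0$ is now a large constant. The set $\{d_j\le0\}$ is $\Sigma_j$ with its corner rounded at radius $r$.

By scaling, there is a fixed $\kappa\in(0,1/2)$ such that the sets $\{d_j\le2\kappa r\}$ are disjoint and miss the bisectors of the positive sectors, including the origin. Take $\rho=\kappa r$.

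In $\{|d|<\rho\}$, opposite a straight side, $\partial_td=\Delta d=0$. Opposite a circular arc,

$$\partial_td\le\frac{r'}{\sin\vartheta}\le\frac1{2r}\le\frac1{d+r}=\Delta d .$$

Choose $r_0$ so that $\rho\ge\rho_0\log(2+t)$ for all $t\geq0$.

The set $\{d>-\rho\}$ lies within $Cr$ of the cones of half-angle $\pi/(4m)$ about the positive bisectors. For $R$ large, (B.6) and Lemma 2.3 therefore give the initial condition of Lemma B.1 on $B(p,L/3)$ at time $t_p$.

For $t\le cL^2$, the points of the boundary circle with $d>-\rho$ lie in positive tiles, at distance at least $L/20$ from the walls. There (B.8) gives the boundary condition, since $\beta(t)\le\beta(t-t_p)$.

Hence, for $t_p\le t\le cL^2$, we have $v^-\ge1-\beta(t-t_p)$ within distance $\kappa r(t-t_p)$ of the positive bisectors in $B(p,L/3)$. At the origin, this and (B.5) prove the second assertion of (i).

Return to the original units. For small $\eta$, put $t_\eta=\eta^2/200$. The neck estimate and (B.8), applied with $\eta/2$, show that

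$$\liminf_{L\to\infty}v^-(Lx,L^2t_\eta)\ge1\quad\text{uniformly on a fixed neighbourhood of }G^+_\eta . \tag{B.9}$$

### B.5. Macroscopic motion

Say that a set is *covered* at time $t$ if $\liminf v^-(Lx,L^2t)\ge1$ uniformly on its compact subsets.

Suppose that $D$ is covered at some time, and that its flow $D_t$ is smooth on a compact time interval. Near the boundary, the signed distance $\bar d$, positive inside, satisfies $|\partial_t\bar d-\Delta\bar d|\le K|\bar d|$ for some $K$.

For small $\delta$, the function $\tilde d=\bar d-\delta e^{2Kt}$ therefore satisfies $\partial_t\tilde d\le\Delta\tilde d$ on $\{|\tilde d|<\delta/2\}$. Apply Lemma B.1 with $d=L\tilde d(x/L,t/L^2)$ and $\rho=\delta L/2$, and let $\delta\to0$. It follows that $D_t$ is covered, locally uniformly in $t>0$.

There are finitely many extinction times. A vanishing component of $D_t$ can be discarded. Consider instead a hole that vanishes at $x_0$. Choose a time less than $\delta^2$ before extinction at which the hole lies in $B(x_0,\delta)$.

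For a unit vector $e$, replace the hole in turn by each of the two discs $B(x_0\pm2\delta e,4\delta)$. Both resulting domains are covered. After time $7\delta^2$, the discs have radius $\sqrt2\delta$ and disjoint closures. The two domains together then contain the evolved domain with the hole erased. Simultaneous extinctions are treated in the same way.

Thus covering continues through every extinction. The exceptional sets have area $O(\delta^2)$, with $\delta$ arbitrary.

By (B.9) and its analogue for $v^+$, this argument applies to thin neighbourhoods $D^\pm$ as in Lemma 3.1. Using (B.5) and $|u_k|\le1+o(1)$, the computed solution converges to $\pm1$ in $L^1$ on $D^\pm_{t-t_\eta}$, locally uniformly in $t>t_\eta$. The remaining area is $O(\eta)$.

Let $\eta\to0$. Lemma 3.1, the continuity of $\chi^\sigma$, and $T-T_2=o(L^2)$ prove (ii).

If $\sigma$ has type $+$, the whole torus is covered before time $|\mathbb T|/2$. From then on, $1-\beta$ is a lower barrier for all later times, while $v^+\le1+\beta$. Type $-$ is the same with signs exchanged. This proves (iii). ∎

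## Appendix C. Proof of Theorem 4.3

Write $Z_p=\sum_{n\le N}\langle r^n,\psi_p^n\rangle$, and define

$$\psi_p^n=\mu^{-T_1}J_{N,n}^*\Pi\phi_p,\qquad \psi_p(t)=\mu^{-T_1}\mathcal U(T_1,t)^*\phi_p .$$

**The weights are localized.** Lemma 2.3 gives $\int_0^\infty\|\bar u^2-U^2\|_\infty\,dt\le C\log L$. By comparison, as positive kernels,

$$L^{-C}e^{(t-t')A}\le\mathcal U(t,t')\le L^Ce^{(t-t')A}. \tag{C.1}$$

Since $T_1=O(\sqrt L)$, Lemma 2.4(b) implies

$$L^{-C}\phi_p-e^{-cL}\le\mu^t\psi_p(t)\le L^C\phi_p+e^{-cL}\qquad(0\le t\le T_1). \tag{C.2}$$

For $t_n\le T_1-1$, split $[t_n,T_1]$ at integer times into intervals of length between $1$ and $2$. On each interval, the discrete and continuous propagators differ by at most $L^C\gamma$, by Lemmas 2.2 and 2.3.

By (C.1), $\|\mathcal U(t,t')\|_{2\to2}\le L^C\mu^{t-t'}$ on $[0,T_1]$. Expanding the product therefore gives $\|\psi_p^n-\psi_p(t_n)\|_2\le L^C\gamma\mu^{-t_n}$. On the last unit interval, both weights have norm $O(\mu^{-T_1})=O(\tau^6)$. Hence

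$$\|\psi_p^n\|_2\le L^C\mu^{-t_n},\qquad \tau\sum_{n\le N}\|\psi^n_p-\psi_p(t_n)\|_2^2\le L^C\gamma^2 . \tag{C.3}$$

**The covariance is almost diagonal.** Let $\omega_h\asymp h^2$ be the area of a cell, and put $\varsigma=h\mathbf u/\sqrt\tau$. The martingales $M_p=\sum_n\langle\xi^n,\psi_p^n\rangle$ have predictable covariances

$$\hat\Gamma_{pp'}=\omega_h\sum_{n\le N}\int\varrho(\hat u^n)\,\psi_p^n\psi_{p'}^n .$$

Define $\Gamma_{pp'}$ by replacing $\hat u^n$ with $s^n$. By (C.3), replacing also $\psi^n_p$ with $\psi_p(t_n)$ changes $\Gamma_{pp'}$ by at most $L^C\gamma\varsigma^2$.

The $\phi_p$ have disjoint supports, and $\phi_p\ge c$ on $B(p,10)$. So (C.2) and (10) give

$$L^{-C}\varsigma^2\le\Gamma_{pp}\le L^C\varsigma^2,\qquad |\Gamma_{pp'}|\le L^C\gamma\varsigma^2\quad(p\ne p'). \tag{C.4}$$

**Earlier errors barely change the variances.** By (B.1),

$$\hat u^n-s^n=\sum_{j<n}J_{n,j}\xi^j+O(\tau^{-C}\mathbf u^{3/2})\qquad(n\le N).$$

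The row bound of Lemma 2.2, extended over unit intervals, gives

$$\sum_{j<n}\|J_{n,j}\|_{\rm row}^2\le Ce^{Ct_n}\tau\log(1/\tau).$$

The variables $\xi^j(y)$ are uncorrelated, so $\mathbb E|\hat u^n(x)-s^n(x)|\le Ce^{Ct_n}\tau^{1/3}\mathbf u$. Consequently, for every $\theta\in(0,1]$,

$$\mathbb E\,|\varrho(\hat u^n(x))-\varrho(s^n(x))|\le C\mathbf u^2\min\{1,e^{Ct_n}\tau^{1/3}\}\le C\mathbf u^2e^{C\theta t_n}\tau^{\theta/3}.$$

Fix $\theta$ with $C\theta\le\lambda$, and sum using (C.3). This yields

$$\mathbb E|\hat\Gamma_{pp'}-\Gamma_{pp'}|\le L^C\tau^{\theta/3}\varsigma^2 . \tag{C.5}$$

**The central limit theorem.** Reveal the variables $\xi^n(x)$ one at a time. Each increment of $M_p$ is at most

$$\sqrt{\omega_h}\,\mathbf u\,\|\psi_p^n\|_2\le L^C\gamma\varsigma .$$

We use the martingale central limit theorem [24, Section 3.2]. If the increments are uniformly $o(1)$ and the predictable variance converges in probability to a constant, the martingale converges to a centred Gaussian with that variance.

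For large $B$, (C.4) and (C.5) verify these hypotheses for every linear combination of the $M_p/\sqrt{\Gamma_{pp}}$, with the identity as limiting covariance. The evaluation errors contribute

$$|Z_p-M_p|\le L^C\mathbf u^{3/2}/\tau=o(\sqrt{\Gamma_{pp}}).$$

This proves (i).

With probability tending to one, every $|Z_p|$ now lies between $L^{-C}\varsigma$ and $L^C\varsigma$, with $C$ independent of $B$. Since $h\ge\tau^2$, condition (9) holds for a fixed $a$ once $B$ is large. Moreover, $T=T_*+O(\log L)$.

There are finitely many sign vectors, and Theorem 3.2 holds along every sequence satisfying (9). Its conclusions are therefore uniform on this event. The shift from $T$ to $T_*$ is absorbed by the constants in (i), by the continuity of $\chi^\sigma$ in (ii), and by the time margin in the proof of (iii). ∎
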